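\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\ws}{w^\star}
\newcommand{\Rs}{R^\star}
\newcommand{\hw}{\hat w}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Locally Private Convex Optimization Without Tuning:\\ Paying for the Noise of the Gradients, Not for Their Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex risk minimization in $\R^d$ from $n$ users under $\eps$-local differential privacy ($\eps$-LDP). Private SGD needs a learning rate and a clipping threshold, and its tuned error is of order $G\|\ws\|\sqrt{d/(n\eps^2)}$, where $G$ bounds the gradients. We show that, with no smoothness assumption, $G$ can be replaced by $\sigma$, the deviation of the users' gradients from their mean near the optimum. For $d\ge\ln n$, the minimax rate is
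$\sigma\|\ws\|\sqrt{d/(n\eps^2)}+G\|\ws\|e^{-\Theta(n\eps^2/d)}$,
and we also find the rate for heavy-tailed noise. In high dimension, no method that only sanitizes subgradients attains this rate, even if $\sigma=0$. Our one-pass algorithm, ECHO, chooses its own learning rate and threshold from loose ranges. Up to iterated logarithms, it is free not to know one of $\sigma$ and $\|\ws\|$, and not knowing both costs a factor $1+\rho/\sqrt d$, where $\rho$ is the smaller of the two multiplicative uncertainties. We prove that this factor is necessary.
\end{abstract}

\section{Introduction}

This paper asks which properties of a convex learning problem determine the cost of local privacy, and which of them the learner must know in advance. We find that the cost is set by how much the users disagree about near-optimal predictors. The size of their gradients is almost irrelevant.

Specifically, let $R(w)=\E_x[\ell_x(w)]$, where $\ell_x:\R^d\to\R$ is the convex loss of a user with record $x$. Let $\ws$ minimize $R$, and put $\Rs=R(\ws)$. An untrusted server interacts with $n$ users holding i.i.d.\ records, and wants a point $\hw$ with small excess risk $R(\hw)-\Rs$.

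The usual method is SGD on clipped and sanitized subgradients \citep{SCS13}. If all subgradients have norm at most $G$, the right learning rate and threshold give excess risk $O(G\|\ws\|\sqrt{d/(n\eps^2)})$, which is optimal in the worst case \citep{DJW14,ACMT21}. \citet{JO19} observed that tuning consumes privacy budget, and their algorithm BANCO removes the learning rate. It still needs $G$, and its error is proportional to $G$ however easy the data are. They asked for bounds that depend on the data, that need no knowledge of the noise, and that hold with high probability. We take up these questions for private risk minimization.

Suppose that, at near-optimal points, $\|\nabla R\|\le G$ and $\|\nabla\ell_x-\nabla R\|$ has $L^p$ norm at most $\sigma$, for some $p\in(1,\infty]$. Write $q=1-1/p$. We prove three results.
\begin{enumerate}
\item \emph{The rate.} The minimax excess risk for $\|\ws\|\le D$ is of order
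\begin{equation}\label{eq:rate}
\sigma D\Big(\frac{d}{n\eps^2}\Big)^{q/2}+GD\exp\Big(-\Theta\Big(\frac{n\eps^2}{d}\Big)\Big).
\end{equation}
In the exponent, our upper bound has $d+\ln n$ in place of $d$. Thus the number of users needed grows only logarithmically with $G$, rather than quadratically.
\item \emph{The price of tuning.} ECHO (Envelope, Certificate and Halving Optimizer) attains \eqref{eq:rate} in one pass and with high probability. If $\sigma$ and $D$ are known only within factors $\rho_\sigma$ and $\rho_D$, the first term grows by a factor $1+\min\{\rho_\sigma,\rho_D\}/d^{q/2}$, up to iterated logarithms. No protocol does better, even with repeated runs on the same users.
\item \emph{Subgradients are not enough.} For $d\le n\lesssim d^2/\ln d$, every method that sanitizes one subgradient per user has error $\Omega(GD\sqrt{d/(n\ln d)})$, even when all users are identical. This covers BANCO and private SGD with any rule for clipping, centering or learning rates.
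\end{enumerate}

The idea is to separate approaching a good point from landing on one. Each user first replaces her loss by its largest $C$-Lipschitz convex minorant. Minimizing the resulting risk needs privacy noise of scale $C$ only. If $C$ exceeds the noise level, the result is \emph{close} to a point of small true risk, although its own risk may be large. The users then minimize their own losses over a small ball, and the server halves the ball around a private average of their answers. Each halving takes about $d/\eps^2$ users and loses at most $\sigma$ times the radius. Finally, one scalar per user certifies that $C$ was large enough. Scalars can be estimated $\sqrt d$ times more accurately than vectors, which is why the price of tuning falls with the dimension. Section~\ref{sec:alg} presents the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:future} some open questions.

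\textbf{Related work.}~~
\citet{vdH19} extended parameter-free learning to unknown symmetric privacy noise, and \citet{ZC22} obtained high-probability bounds under heavy tails. Both need a bound on the mean gradient and scale with it. Without privacy, the cost of not knowing both the gradient scale and $\|\ws\|$ was identified by \citet{CH24}, \citet{AK24} and \citet{KJ24}; \citet{KCH26} avoid it by modifying the model's outputs. Our lower bound on the price of tuning adapts the rare-event construction of \citet{CH24}. Our radius search follows the bisection idea of \citet{CH22}, and norm regularization is used for a related purpose by \citet{LKBCH25}. Quantile-based clipping \citep{ATMR21,SR24} tracks the size of the gradients.

Calibrating privacy noise to the concentration of the gradients is known for smooth losses \citep{Levy21,KLZ22}, also in the local model \citep{Zhao24}. With a trusted curator, \citet{GLL22} only need differences of losses to be Lipschitz. We know of no such result for nonsmooth losses in the local model. Lipschitz extensions appear in private optimization in \citet{BST14} and \citet{ACCD22}, and for generalized linear losses they amount to clipping \citep{SSTT21}. Our halving stage is related to iterative localization \citep{FKT20,ALT24} and to mean estimation with shrinking balls \citep{BDKU20}. The subgradient lower bounds of \citet{ACMT21} use noisy oracles. Ours uses an exact oracle for a function in the style of \citet{NY83}, and is closer to the study of first-order oracles with few bits \citep{BJKM23}.

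\section{Problem Definition and Preliminaries}

Throughout, $0<\eps\le1$, norms of vectors are Euclidean, and $B(y,r)$ is a closed ball. We write $\|\cdot\|_p$ for the $L^p$ norm with respect to $x$. Each loss is finite and convex, $\ell_x(w)$ is integrable for every $w$, and all selections are measurable.

\paragraph{Locally private protocols.}
At each step the server picks a user, who sends a randomized message based on her record and on the transcript so far.

\begin{defn}
A protocol is $\eps$-LDP if changing one record changes the probability of any set of transcripts by a factor of at most $e^\eps$. It is one-pass if each user sends at most one message.
\end{defn}

We use the mechanism $\cM$ of \citet{DJW18}, which is defined on the unit ball of $\R^k$ for any $k$. It is $\eps$-LDP and satisfies $\E\cM(y)=y$. Its output lies on a sphere of radius $O(\sqrt k/\eps)$, with density at most $2$ relative to the uniform law. Hence $\cM(y)-y$ is $O(1/\eps)$-sub-Gaussian in every direction. By a standard net argument, the average of $m$ sanitized i.i.d.\ vectors is, with probability $1-\delta$, within distance
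\begin{equation}\label{eq:mean}
O\Big(\sqrt{(k+\ln(1/\delta))/(m\eps^2)}\Big)
\end{equation}
of their expectation.

\paragraph{Assumptions.}
Privacy will need no assumption on the losses. For accuracy, fix $p\in(1,\infty]$ and $q=1-1/p$. At a point where $R$ is differentiable, $\ell_x$ is almost surely differentiable too, because the gap between its right and left partial derivatives is nonnegative and has mean zero.

\begin{defn}
A problem is \emph{$(\sigma,G)$-regular at level $\alpha$} if
\[
\|\nabla R(w)\|\le G\qquad\text{and}\qquad\|\nabla\ell_x(w)-\nabla R(w)\|_p\le\sigma
\]
at every point $w$ where $R$ is differentiable and $R(w)<\Rs+\alpha$.
\end{defn}

For $p=2$ and $\alpha=\infty$ this is the classical bounded-variance assumption. It extends to the points where $R$ is not differentiable.

\begin{lemma}\label{lem:select}
Suppose the problem is $(\sigma,G)$-regular at level $\alpha$, $R(v)<\Rs+\alpha$, and $g\in\partial R(v)$. Then $\|g\|\le G$, and there are $g_x\in\partial\ell_x(v)$ with $\E g_x=g$ and $\|g_x-g\|_p\le\sigma$.
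\end{lemma}

\begin{proof}
The conclusion is preserved by convex combinations. So, by \citet[Theorem 25.6]{R70}, we may assume $g=\lim\nabla R(w_j)$ with $w_j\to v$. The sequence $\nabla\ell_x(w_j)$ is eventually bounded in $L^p$, so it has a weak-$*$ cluster point $g_x$. The mean, the norm bound, and the subgradient inequalities integrated over any event all pass to the limit.
\end{proof}

\section{Tuning-Free Optimization at the Noise Level}\label{sec:alg}

ECHO is built from three ingredients.

\emph{Envelopes.} Let $\ell_x^C$ be the supremum of the affine minorants of $\ell_x$ whose slope has norm at most $C$. Equivalently, $\ell_x^C(w)=\inf_v\{\ell_x(v)+C\|v-w\|\}$. If there is no such minorant, set $\ell_x^C=0$. In both cases $\ell_x^C$ is convex and $C$-Lipschitz, and so is
\[
F_C(w)=\E[\ell_x^C(w)-\ell_x^C(0)].
\]

\emph{Certificates.} Put $\tau(g)=2\|g\|\one\{\|g\|>C\}$. Given a point $\hw$ and a radius $r$, a user measures how badly the envelope represents her loss by
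\begin{equation}\label{eq:Z}
Z_x=\inf\Big\{\frac{\ell_x(\hw)-a(\hw)}{r}+\tau(\nabla a)\ :\ a\text{ affine},\ a\le\ell_x\Big\}\ge0.
\end{equation}
She can compute $Z_x$, and subgradients of $\ell_x^C$, by convex programs that involve only her own loss.

\emph{Bisection.} Given a grid of $N$ points and a test, we test the top point and abort if it fails. Otherwise we bisect until we hold a point that has passed, and that is either the bottom point or has a lower neighbor that has failed. This takes at most $1+\lceil\log_2N\rceil$ tests and needs no monotonicity.

The inputs are a confidence $\delta\in(0,1)$ and two doubling grids of positive numbers, $r_{\min},2r_{\min},\dots,r_{\max}$ and $C_{\min},2C_{\min},\dots,C_{\max}$. Let $J_r$ and $J_C$ bound the numbers of tests on these grids. The users are split into
\[
J=J_C(J_r+2)=O\Big(\log\log\frac{4r_{\max}}{r_{\min}}\cdot\log\log\frac{4C_{\max}}{C_{\min}}\Big)
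\]
batches of size $m=\lfloor n/J\rfloor$. With $\Lambda=\ln(3J/\delta)$ and a large absolute constant $c_0$, set
\[
\beta=c_0\sqrt{\frac{d+\Lambda}{m\eps^2}},\qquad
\gamma=c_0\sqrt{\frac{\Lambda}{m\eps^2}},\qquad
K=\Big\lfloor\frac{m\eps^2}{c_0^2(d+\ln(n/\delta))}\Big\rfloor .
\]
One batch estimates a vector to accuracy $\beta$, or estimates a scalar to accuracy $\gamma$, or performs $K$ halvings. Algorithm~\ref{alg:echo} gives the pseudocode.

\begin{algorithm}[t]
\caption{Envelope, Certificate and Halving Optimizer (ECHO)}\label{alg:echo}
Bisect over the thresholds $C$ with the test below. Return the point $\hw$ computed at the selected threshold, or $0$ if the bisection aborts. Every message comes from a fresh user.
\begin{algorithmic}[1]
\STATE Set $\kappa=\beta C$, $\lambda=2000\kappa$ and $f=F_C+\lambda\|\cdot\|$.
\STATE Bisect over the radii. To test $r$, run $m$ steps of projected SGD for $f$ on $B(0,r)$ with step size $r\eps/(C\sqrt{dm})$. Each user sends $\cM(h/C)$, where $h$ is a subgradient of $\ell_x^C$ at the current iterate. Let $w_r$ be the average iterate. The radius passes if $\|w_r\|\le r/2$.
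\STATE If this bisection aborts, $C$ fails. Otherwise let $r$ be the selected radius. Set $w=w_r$ if $r=r_{\min}$, and $w=w_{r/2}$ if not.
\STATE Set $y_0=w$ and $s_0=12\beta r$.
\FOR{$k=0$ \TO $K-1$}
\STATE Each of $\lfloor m/K\rfloor$ users finds a minimizer $z_{k,x}$ of $\ell_x$ on $B(y_k,s_k)$ and sends $\cM((z_{k,x}-y_k)/s_k)$.
\STATE Set $y_{k+1}=y_k+s_k\cdot(\text{average message})$ and $s_{k+1}=s_k/2$.
\ENDFOR
\STATE Set $\hw=y_K$. Each of $m$ users sends $\cM(\min\{1,\gamma Z_x/\kappa\})$, with $Z_x$ as in \eqref{eq:Z}.
\STATE $C$ passes if the average of these messages is at most $62\gamma$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
ECHO is one-pass and $\eps$-LDP. Suppose that $\beta\le10^{-4}$ and $r_{\max}\ge4\|\ws\|$. Let $p\in(1,\infty]$ and $\sigma,G\ge0$ satisfy $C_{\max}\ge\bar C:=\max\{4\sigma\beta^{-1/p},2^{-K}G\}$. Put $D=\max\{\|\ws\|,r_{\min}\}$, $c_1=5\cdot10^4$, and
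\begin{equation}\label{eq:alpha}
\alpha=c_1\Big[D\big(\sigma\beta^q+2^{-K}G+\beta C_{\min}\big)+r_{\max}\big(\sigma\gamma^q-\beta C_{\min}\big)_+\Big].
\end{equation}
If the problem is $(t\sigma,tG)$-regular at level $t\alpha$ for every $1\le t\le C_{\max}/C_{\min}$, then $R(\hw)-\Rs\le\alpha$ with probability at least $1-\delta$.
\end{theorem}

The algorithm is not given $\sigma$, $G$, $p$ or $\|\ws\|$. The hypothesis holds if the problem is $(\sigma,G)$-regular everywhere. It is weaker than that, since both bounds may grow linearly with the excess risk beyond the target accuracy. In particular, the losses need not be Lipschitz. We draw three consequences.

\emph{Known parameters.} Given $\sigma$, $G$, $p$ and a bound $D_0\ge\|\ws\|$, take $C_{\min}=C_{\max}=\bar C$ and $r_{\min}=r_{\max}=4D_0$. Then $J=3$, the last term of \eqref{eq:alpha} vanishes, and the error is $O(\sigma D_0\beta^q+GD_0 2^{-K})$. For constant $\delta$ this is \eqref{eq:rate}. Here nothing is assumed about the gradients outside the set of $\alpha$-optimal points.

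\emph{Unknown parameters.} Suppose we only know that $\sigma\in[\sigma_-,\sigma_+]$ and $D\in[D_-,D_+]$, and that $n$ is large enough for $2^{-K}G\le\sigma_-$. Take $r_{\min}=D_-$, and round $r_{\max}=4D_+$ and $C_{\max}=4\sigma_+\sqrt n$ up to the grids. With $C_{\min}=\sigma_-$ the error is $O(\sigma D\beta^q+\sigma D_+\gamma^q)$. With $C_{\min}=\max\{\sigma_-,\sigma_+\gamma^q/\beta\}$, a choice that uses $p$, it is $O(\sigma D\beta^q+\sigma_+D\gamma^q)$. Choosing according to the smaller range gives
\begin{equation}\label{eq:price}
O\Big(\sigma D\beta^q\big(1+\rho\,(\Lambda/d)^{q/2}\big)\Big),\qquad
\rho=\min\Big\{\frac{\sigma_+}{\sigma_-},\frac{D_+}{D_-}\Big\}.
\end{equation}
For bounded noise, it thus suffices to know \emph{one} of the two parameters within a factor $\sqrt d$. The range of the other enters only through iterated logarithms.

\emph{Users with many examples.} If each $\ell_x$ averages $b$ i.i.d.\ $G$-Lipschitz losses, then $\sigma=O(G\sqrt{p/b})$ for all finite $p\ge2$. Taking $p=\ln(1/\beta)$ makes the leading term $O(GD\beta\sqrt{\ln(1/\beta)/b})$, for nonsmooth losses and with each user's whole dataset protected.

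\subsection{Proof of Theorem~\ref{thm:main}}

Each user sends one output of $\cM$, on an input of norm at most one. This proves privacy.

For accuracy, write $z_k=\E z_{k,x}$, where the expectation is over a fresh record. If $c_0$ is large enough, then with probability $1-\delta$ the following hold throughout the run.
\begin{itemize}
\item[(E1)] Every SGD run gives $f(w_r)\le\min_{B(0,r)}f+\kappa r$.
\item[(E2)] Every halving gives $\|y_{k+1}-z_k\|\le s_{k+1}$.
\item[(E3)] Every average in the last line is within $\gamma$ of its expectation.
\end{itemize}
For (E1), note that $\lambda\le C$, so the unbiased subgradients of $f$ used by the server have norm $O(C\sqrt d/\eps)$. The linearized regret of projected SGD is therefore $O(Cr\sqrt{dm}/\eps)$. Replacing them by true subgradients adds a martingale with $O(Cr/\eps)$-sub-Gaussian increments, which is $O(Cr\sqrt{m\Lambda}/\eps)$ with probability $1-\delta/J$. Dividing by $m$ gives (E1). The other two statements follow from \eqref{eq:mean}, with failure probability $\delta/n$ per halving and $\delta/J$ per certificate. Each batch thus fails with conditional probability at most $\delta/J$.

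From now on we assume (E1)--(E3), and the argument is deterministic. The first two lemmas need no regularity.

\begin{lemma}\label{lem:radius}
If the radius search does not abort, then $(r-r_{\min})/4\le\|w\|\le r/2$, $\|\hw-w\|\le3s_0$, and
\begin{equation}\label{eq:S}
F_C(w)-F_C(u)\le\lambda(\|u\|-\|w\|)+2\kappa(\|u\|+r)\qquad\text{for all }u\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
Since $r$ passed, $B(w_r,r/2)\subseteq B(0,r)$. So (E1) gives $f(w_r)\le f(u)+\kappa r$ on $B(w_r,r/2)$. For $u$ outside this ball, convexity along $[w_r,u]$ gives $f(w_r)\le f(u)+2\kappa\|u-w_r\|$. In both cases $f(w_r)\le f(u)+2\kappa\|u\|+\kappa r$, which settles the case $r=r_{\min}$.

Otherwise $r/2$ failed, so $r/4<\|w\|\le r/2$. As $w_r\in B(0,r/2)$, (E1) gives $f(w)\le f(w_r)+\kappa r/2$, and \eqref{eq:S} follows. Finally, $z_k\in B(y_k,s_k)$, so (E2) gives $\|\hw-w\|\le\sum_k(s_k+s_{k+1})\le3s_0$.
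\end{proof}

\begin{lemma}\label{lem:env}
For every affine $a\le\ell_x$ and all $y,u\in\R^d$,
\[
a(y)-\ell_x(u)\le\ell_x^C(y)-\ell_x^C(u)+\tau(\nabla a)\|y-u\|.
\]
\end{lemma}

\begin{proof}
If $\|\nabla a\|\le C$, then $a\le\ell_x^C\le\ell_x$. Otherwise the left side is at most $a(y)-a(u)\le\|\nabla a\|\|y-u\|$, while $\ell_x^C(y)-\ell_x^C(u)\ge-\|\nabla a\|\|y-u\|$.
\end{proof}

Let $C^\star$ be the smallest grid point that is at least $\bar C$. Then $C^\star\le\max\{C_{\min},2\bar C\}$, so
\begin{equation}\label{eq:Cstar}
\beta C^\star\le8\big(\sigma\beta^q+2^{-K}G+\beta C_{\min}\big).
\end{equation}

\begin{lemma}\label{lem:complete}
Every tested threshold $C\ge C^\star$ passes.
\end{lemma}

\begin{proof}
Let $U=\{v:R(v)<\Rs+2\lambda D\}$ and $t=C/C^\star$. By \eqref{eq:Cstar}, $2\lambda D\le t\alpha$. Also $t\sigma\le C\beta^{1/p}/4$ and $tG\le2^KC$. So for $v\in U$ and $g\in\partial R(v)$, Lemma~\ref{lem:select} provides $g_x$ such that, with $\xi=\|g_x-g\|$,
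\begin{equation}\label{eq:noise}
\|g\|\le2^KC,\qquad\E\xi\le C,\qquad\E[\xi\one\{\xi>C/2\}]\le\kappa/4.
\end{equation}
The last expectation is zero if $p=\infty$, and is at most $(C/2)^{1-p}(t\sigma)^p\le2^{-p-1}\kappa$ otherwise. If moreover $\|g\|\le C/2$, then $\|g_x\|>C$ implies $\xi>C/2$ and $\|g_x\|\le2\xi$. In that case $\E\tau(g_x)\le\kappa$.

\emph{Step 1: the mean of the envelopes controls an envelope of the mean.}
Let $H(y)=\min_v\{R(v)+\frac C2\|y-v\|\}$. This function is continuous, and $H\ge\Rs=H(\ws)$. If $v$ attains the minimum, there is $g\in\partial R(v)$ with $\|g\|\le C/2$ and $\ip{g}{y-v}=\frac C2\|y-v\|$.

Suppose $H(y)<\Rs+2\lambda D$, so that $v\in U$. The affine minorants $a_x=\ell_x(v)+\ip{g_x}{\cdot-v}$ satisfy $\E a_x(y)=H(y)$. Averaging Lemma~\ref{lem:env} gives
\begin{equation}\label{eq:cmp}
H(y)-R(u)\le F_C(y)-F_C(u)+\kappa\|y-u\|\qquad\text{for all }u.
\end{equation}
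We claim that, for every $y\in\R^d$,
\begin{equation}\label{eq:cmp2}
\psi(y):=F_C(y)-F_C(\ws)+\kappa\|y-\ws\|\ \ge\ \min\{H(y)-\Rs,\,2\lambda D\}\ \ge\ 0.
\end{equation}
If $H(y)<\Rs+2\lambda D$, this is \eqref{eq:cmp}. Otherwise let $y'$ be the first point of the segment from $\ws$ to $y$ with $H(y')=\Rs+2\lambda D$. By continuity, $\psi(y')\ge2\lambda D$. Since $\psi$ is convex and $\psi(\ws)=0$, we have $\psi(y)\ge\psi(y')$.

\emph{Step 2: $w$ is close to a good point.}
For a tested radius $r\ge4\|\ws\|$, (E1) and $\psi(w_r)\ge0$ give $\lambda\|w_r\|\le\lambda\|\ws\|+3\kappa r$. Hence that radius passes. So the search does not abort, and the selected radius satisfies $r\le8D$.

By \eqref{eq:S} with $u=\ws$, we get $\psi(w)\le\lambda D+23\kappa D<2\lambda D$. Let $v$, $g$ and $a_x$ be as in Step 1 for $y=w$. Then \eqref{eq:cmp2} gives $R(v)\le H(w)\le\Rs+\lambda D+23\kappa D$. Next, \eqref{eq:cmp} and \eqref{eq:S} with $u=v$, together with $\|v\|\le r/2+\|w-v\|$, give
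\[
\tfrac C2\|w-v\|=H(w)-R(v)\le(\lambda+3\kappa)\|w-v\|+3\kappa r.
\]
As $\lambda+3\kappa\le C/4$, it follows that $\|w-v\|\le12\beta r=s_0$. Since $3Cs_0=36\kappa r\le288\kappa D$, we also have
\begin{equation}\label{eq:room}
R(v)+3Cs_0<\Rs+2\lambda D.
\end{equation}

\emph{Step 3: halving keeps a good point in the ball.}
Put $z_{-1}=v$. By Step 2 and (E2), $z_{k-1}\in B(y_k,s_k)$ for $0\le k\le K$. We prove by induction that
\[
R(z_k)\le R(z_{k-1})+Cs_k\qquad(0\le k<K).
\]
Suppose this fails at $k$. By \eqref{eq:room} and the earlier steps, some $z\in[z_{k-1},z_k]\cap U$ has $R(z)>R(z_{k-1})+Cs_k$. Take $h\in\partial R(z)$, with a selection $h_x$ satisfying \eqref{eq:noise}. Convexity gives $\ip{h}{z-z_{k-1}}>0$, and hence $\ip{h}{z_k-z}\ge0$. Every user weakly prefers $z_{k,x}$ to $z_{k-1}$, so
\begin{align*}
R(z_{k-1})&\ge\E\,\ell_x(z_{k,x})\ge R(z)+\E\ip{h_x}{z_{k,x}-z}\\
&=R(z)+\ip{h}{z_k-z}+\E\ip{h_x-h}{z_{k,x}-y_k}\ \ge\ R(z)-Cs_k.
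\end{align*}
This is a contradiction. Therefore $R(z_{K-1})\le R(v)+2Cs_0$.

The segment $[z_{K-1},\hw]$ has length at most $2^{-K}s_0$. While it stays in $U$, the risk rises along it by at most $Cs_0$, by \eqref{eq:noise}. By \eqref{eq:room} it never leaves $U$. Thus $R(\hw)\le R(v)+3Cs_0$.

\emph{Step 4: the certificate is small.}
Use the minorants $a_x$ of Step 2 in \eqref{eq:Z}. Since $\|\hw-v\|\le4s_0$ and $\|g\|\le C/2$,
\[
\E Z_x\le\frac{R(\hw)-R(v)-\ip{g}{\hw-v}}{r}+\kappa\le\frac{5Cs_0}{r}+\kappa=61\kappa.
\]
By (E3), the threshold passes.
\end{proof}

A threshold far below the noise level may also pass. The next lemma shows that its output is then accurate as well.

\begin{lemma}\label{lem:sound}
If a threshold $C\le C^\star$ passes, its point $\hw$ satisfies $R(\hw)-\Rs<\alpha$.
\end{lemma}

\begin{proof}
Call a record \emph{hidden} if $Z_x>\kappa/\gamma$, and let $\eta$ be the probability of this event. By (E3), $\E\min\{Z_x,\kappa/\gamma\}\le63\kappa$. Hence $\eta\le63\gamma\le1/2$. Put $L=r+D$. Lemma~\ref{lem:radius} gives $\|\hw\|\le r$, so $\|\hw-\ws\|\le L$. Define
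\[
\varphi_x(\theta)=\ell_x(\ws+\theta(\hw-\ws))-\ell_x(\ws),\qquad\varphi=\E\varphi_x.
\]

We first treat the records that are not hidden. Lemma~\ref{lem:env} and \eqref{eq:Z} give $\varphi_x(1)\le\ell_x^C(\hw)-\ell_x^C(\ws)+LZ_x$. Using $\gamma\le\beta$ and Lemma~\ref{lem:radius},
\begin{align*}
V:=\E[\varphi_x(1)\one\{x\text{ not hidden}\}]
&\le F_C(\hw)-F_C(\ws)+\eta CL+63\kappa L\\
&\le36\kappa r+\lambda\big(D-\tfrac{r-D}4\big)+2\kappa L+126\kappa L\\
&\le\tfrac32\lambda D-\tfrac14\lambda L+164\kappa L\ \le\ \tfrac32\lambda D-\tfrac16\lambda L.
\end{align*}

Now take any $\theta\in[0,1]$ with $\varphi(\theta)<\alpha$. The function $\varphi$ is nondecreasing on $[0,\theta]$, so Lemma~\ref{lem:select} applies along this part of the segment. At almost every $s\le\theta$, $\varphi$ is differentiable. There $\varphi_x$ is almost surely differentiable, and $\|\varphi_x'(s)-\varphi'(s)\|_p\le L\sigma$. Integrating gives $\|\varphi_x(\theta)-\varphi(\theta)\|_p\le\theta L\sigma$.

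We use convexity, $\varphi_x(\theta)\le\theta\varphi_x(1)$, for the records that are not hidden, and H\"older's inequality for the hidden ones. This gives
\[
\varphi(\theta)\le\theta V+\eta\varphi(\theta)+\theta L\sigma\eta^q.
\]
Since $L\le2r_{\max}$ and $\lambda/3\ge126\beta C_{\min}$, we obtain
\[
\varphi(\theta)\le3\lambda D+L\big(126\sigma\gamma^q-\lambda/3\big)_+
\le6000\beta C^\star D+252\,r_{\max}\big(\sigma\gamma^q-\beta C_{\min}\big)_+ .
\]
By \eqref{eq:Cstar}, the right side is strictly below $\alpha$, and it does not depend on $\theta$. As $\varphi$ is continuous and $\varphi(0)=0$, it never reaches $\alpha$ on $[0,1]$.
\end{proof}

By Lemma~\ref{lem:complete}, $C_{\max}$ passes. The selected threshold $C$ either equals $C_{\min}$ or has a failed neighbor $C/2<C^\star$. In both cases $C\le C^\star$, and Lemma~\ref{lem:sound} proves Theorem~\ref{thm:main}. \qed

\section{Lower Bounds}\label{sec:lower}

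Let $\cP(\sigma,G,D)$ be the class of distributions over convex losses that are $(\sigma,G)$-regular at every level and whose risk has a minimizer of norm at most $D$. A protocol \emph{has error $\alpha$} on a class if, on every member, its excess risk is at most $\alpha$ with probability at least $3/4$. Below, $c>0$ is an absolute constant.

The first theorem matches \eqref{eq:rate} and \eqref{eq:price}. It allows any number of passes.

\begin{theorem}\label{thm:lower}
Let $n\eps^2\ge d$ and $\beta_0=\sqrt{d/(n\eps^2)}$, and consider any $\eps$-LDP protocol with $n$ users.
\begin{enumerate}
\item[(a)] If it has error $\alpha$ on $\cP(\sigma,G,D)$, where $G\ge\sigma$, then
\[
\alpha\ge c\big(\sigma D\beta_0^q+GDe^{-90n\eps^2/d}\big).
\]
\item[(b)] Let $G\ge\sigma_+$. If it has error $A\sigma D\beta_0^q$ on $\cP(\sigma,G,D)$ for all $\sigma\in[\sigma_-,\sigma_+]$ and $D\in[D_-,D_+]$, then $A\ge c(1+\rho/d^{q/2})$, with $\rho$ as in \eqref{eq:price}.
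\end{enumerate}
\end{theorem}

ECHO asks the users for more than a subgradient of their loss. The second theorem shows that this is necessary. In a \emph{subgradient protocol}, the server adaptively chooses a point $w_t$ and an $\eps$-LDP mechanism for each user $t$. She applies the mechanism to the value of her loss at $w_t$ and to a subgradient supplied by an oracle.

\begin{theorem}\label{thm:grad}
Let $d\ge2$ and $d\le n\le cd^2/\ln d$. If a subgradient protocol has error $\alpha$ on $\cP(0,G,D)$ for every oracle, then $\alpha\ge cGD\sqrt{d/(n\ln d)}$.
\end{theorem}

For example, take $\eps=1$, $\sigma=0$ and $n=d^{3/2}$. Subgradient protocols then have error $\tilde\Omega(GDd^{-1/4})$, while ECHO achieves $GDe^{-\Omega(\sqrt d)}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with a contraction bound in the spirit of \citet{DJW18} and \citet{DR19}. Let $Q_0$ be the law of the transcript when every user holds $x_0$. Let $Q_1$ be its law when each user independently holds $x_1$ with probability $\theta$, and $x_0$ otherwise.

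The likelihood of a transcript factors over the users. So $dQ_1/dQ_0=\prod_i\mu_i$, where $\mu_i=1+\theta(L_i-1)$ and $L_i\in[e^{-\eps},e^\eps]$ is the likelihood ratio of user $i$. The product without $\mu_i$ is the density of the transcript when user $i$ is forced to hold $x_0$, so $\E_{Q_1}[1/\mu_i]=1$. Since $\ln\mu\le\mu-1=1-1/\mu+(\mu-1)^2/\mu$,
\begin{equation}\label{eq:KL}
\mathrm{KL}(Q_1\|Q_0)\le ne^\eps(e^\eps-1)^2\theta^2\le9n\eps^2\theta^2.
\end{equation}
Now draw $x_1$ from a prior under which any fixed output succeeds with probability at most $\pi\le1/2$. Suppose the protocol succeeds with probability at least $3/4$. The binary divergence between $3/4$ and $\pi$ is at least $\max\{\frac18,\frac34\ln\frac1\pi-\ln2\}\ge\frac1{10}\ln\frac1\pi$. By data processing,
\begin{equation}\label{eq:fano}
\ln(1/\pi)\le90n\eps^2\theta^2.
\end{equation}

\emph{Part (a), first term.} Let $\theta=\beta_0/30$, $M=\sigma\theta^{-1/p}/2$ and $a=M\theta$. Take $x_0=0$ and $x_1=Mu$, with $u$ uniform on the unit sphere, and let
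\[
\ell_x(w)=-\ip{x}{w}+a(\|w\|-D)_+.
\]
The noise is at most $2M\theta^{1/p}=\sigma$. The risk is $2a$-Lipschitz, with $2a\le G$, and is minimized at $Du$. The excess risk is $a(\max\{\|w\|,D\}-\ip{u}{w})$. It is at least $aD/2$ unless $\ip{u}{w}>\|w\|/2$. For fixed $w$, this event has probability at most $\min\{1/2,e^{-d/8}\}$. Since $90n\eps^2\theta^2=d/10$, \eqref{eq:fano} forces $\alpha\ge aD/2=\sigma D\theta^q/4$.

\emph{Part (a), second term.} Let $\theta=1$, let $x_1$ be uniform on $B(0,D)$, and take $\ell_x(w)=G\|w-x\|$. There is no noise. If $\alpha\le GD/2$, we may take $\pi=(\alpha/(GD))^d$, and \eqref{eq:fano} gives $\alpha\ge GDe^{-90n\eps^2/d}$.

\emph{Part (b).} Let $\theta=1/(9\eps\sqrt n)$, $M=\sigma_+\theta^{-1/p}/2$ and $a=M\theta/2$. Fix a unit vector $u$ and put
\[
\ell_{x_0}(w)=a\|w-D_+u\|,\qquad\ell_{x_1}(w)=\ell_{x_0}(w)+M\|w\|.
\]
The first problem, in which everyone holds $x_0$, lies in $\cP(\sigma_-,G,D_+)$. The second has risk $a\|w-D_+u\|+2a\|w\|$, which is minimized at $0$, and it lies in $\cP(\sigma_+,G,D_-)$. At every $w$, the two excess risks sum to at least $a\|w-D_+u\|+a\|w\|\ge aD_+$.

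By \eqref{eq:KL} and Pinsker's inequality, $Q_0$ and $Q_1$ are within $1/4$ in total variation. So some output meets both guarantees, and
\[
A\beta_0^q(\sigma_-D_++\sigma_+D_-)\ge aD_+=\sigma_+D_+\theta^q/4.
\]
This gives $A\ge\rho/(72d^{q/2})$. Part (a) shows that $A$ is also at least a constant. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}

By scaling, take $G=4$ and $D=1$. Let $k=\lceil160(8n\ln d/d+2)\rceil$. If $c$ is small, the hypotheses force $d$ to be large and $k\le d/16$. Let the matrix $W$ have independent rows $v_1,\dots,v_k\sim N(0,I/d)$. Every user holds
\[
R(w)=\max_i\ip{v_i}{w}+2(\|w\|-1)_+,
\]
and the oracle uses the first maximizing index $i_t$. Condition on the server's randomness. Let $\Pi$ be the transcript, augmented with $i_t$ and $b_t=\ip{v_{i_t}}{w_t}$ for every $t$.

We compare with a null experiment. There, $i_t$ is uniform, $b_t$ is still $\ip{v_{i_t}}{w_t}$, and each message is generated from a fixed dummy input. The true law of $(W,\Pi)$ has a density with respect to the null law, with one factor per user. That factor is $k$, times the indicator that $i_t$ is the first maximizer, times the likelihood ratio of the message. In particular, the density is at most $(ek)^n$.

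Given $\Pi$, this density is a product of functions of single rows. Indeed, the indicator compares each $\ip{v_j}{w_t}$ with the known number $b_t$, and the message involves only $v_{i_t}$. Under the null law the rows are independent given $\Pi$, since each has only been conditioned on linear measurements of itself. Hence they are independent given $\Pi$ under the true law as well.

Let $\bar W=\E[W\mid\Pi]$ under the true law, with rows $\bar v_i$. Put $Y=\bar W/\|\bar W\|_F$, with $Y=0$ if $\bar W=0$. Under the null law, $b_1,\dots,b_n$ and $\ip{Y}{W}$ are $n+1$ adaptive linear measurements of a Gaussian vector. By Gram--Schmidt, $d\ip{Y}{W}^2$ is stochastically dominated by $\chi^2_{n+1}$. Under the true law, therefore,
\[
\E\exp\big(d\ip{Y}{W}^2/4\big)\le(ek)^n2^{(n+1)/2}.
\]
Two applications of Jensen's inequality give $\E\|\bar W\|_F^2\le\E\ip{Y}{W}^2\le8n\ln d/d$.

Let $u$ be the projection of the output onto the unit ball, and let $S=\sum_iv_i$. Conditional independence gives $\E\ip{\bar v_i}{\bar v_j}=\E\ip{v_i}{v_j}=0$ for $i\ne j$. Therefore
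\[
\E\ip{S}{u}^2\le\E\Big\|\sum_i\bar v_i\Big\|^2+\E\sum_i\mathrm{Var}(\ip{v_i}{u}\mid\Pi)
\le\E\|\bar W\|_F^2+\E\|W\|_{\mathrm{op}}^2.
\]
With probability at least $1-2e^{-ds^2/2}$, all singular values of $W$ are within $\sqrt{k/d}+s$ of $1$ \citep{DS01}. So $\E\|W\|_{\mathrm{op}}^2\le2$ for large $d$, and $\E\ip{S}{u}^2\le k/160$. With probability at least $0.8$, we thus have both $|\ip{S}{u}|\le\sqrt k/4$ and all singular values in $[1/2,3/2]$.

For such $W$, the risk is $4$-Lipschitz and projection onto the unit ball does not increase it. The problem then lies in $\cP(0,4,1)$. By the minimax theorem, with $\nu$ ranging over probability vectors,
\[
\Rs=-\min_\nu\|W^\top\nu\|\le-\frac1{2\sqrt k},
\qquad\text{whereas}\qquad
R(\hw)\ge R(u)\ge\frac{\ip{S}{u}}k\ge-\frac1{4\sqrt k}.
\]
So on some problem in the class, the excess risk is at least $1/(4\sqrt k)$ with probability at least $0.8$. Since $k=O(n\ln d/d)$, the theorem follows. \qed

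\section{Future Work}\label{sec:future}

Several questions remain. First, we have not determined the exact iterated logarithms in the price of tuning, and we made no attempt to reduce the constants. Second, Theorem~\ref{thm:grad} does not capture the dependence on $\eps$, and the best rate of subgradient protocols for $n\gg d^2$ is left open. Third, our users solve their local convex programs exactly, and it would be useful to know how few gradient evaluations per user suffice for \eqref{eq:rate}. Finally, the analysis uses privacy only through (E1)--(E3), which suggests studying the same reduction for large $\eps$, in the shuffle model, and under communication constraints.

\end{document}
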